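\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\S{\mathcal S}
\def\E{\mathcal E}
\def\P{\mathbf P}
\def\cl{\operatorname{cl}}
\def\dist{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Uniform testing of finite-valued stationary processes under pairwise separation: a sharp threshold and worst-case rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H_0$ and $H_1$ be families of stationary processes over a finite alphabet $A$. Suppose that, for all large $k$, each single process in $H_0$ can be told from each single process in $H_1$ using $k$ observations, with total error at most $r_k$. We determine the rates $r_k$ that guarantee a uniformly consistent test of $H_0$ against $H_1$. They are exactly those for which $\sum_j\max_{\log^*k=j}k^{-1}\log(1/r_k)$ diverges. Thus $r_k=2^{-k/\log^*k}$ suffices, while $r_k=2^{-k/(\log^*k)^{1+\delta}}$, $\delta>0$, does not. The positive part follows from a finite-sample error bound for an explicit test, which needs no mixing, ergodicity or convexity. For $r_k=2^{-\epsilon k}$, where $\log|A|/\epsilon$ exceeds $1$ and is not an integer, we also find the minimax error for the worst such hypotheses. It equals $(\log^{(m-1)}n)^{-\gamma+o(1)}$, where $m=\lfloor\log|A|/\epsilon\rfloor$, the logarithm is iterated $m-1$ times, and $\gamma=((m+1)\epsilon-\log|A|)/(m\epsilon)$. The same test attains this rate without knowing $\epsilon$. Both lower bounds use only ergodic processes.
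\end{abstract}

\section{Introduction}

A stationary process over a finite alphabet $A$ is observed up to time $n$, and one has to say which of two given families, $H_0$ or $H_1$, contains it. A test is uniformly consistent if its probability of error tends to $0$ uniformly over $H_0\cup H_1$.

D.~Ryabko \cite{R14} proved that such a test exists if the two families are disjoint, closed in the distributional distance, and closed under ergodic decomposition. His work leaves two questions. The first is how large the sample has to be. Finite-sample guarantees are the purpose of uniform consistency, but the proof is by compactness and gives no bound. The second is in what sense the hypotheses should be far apart. He showed that a process cannot be uniformly tested even against a small ball around another process, and suggested that a stronger distance is needed. We address both questions.

\smallskip\noindent{\bf Separation.}
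No metric can play this role (Proposition~\ref{p:metric} below). We therefore measure separation by the difficulty of the two-point problems. The smallest sum of the two error probabilities in testing a process $\rho$ against a process $\nu$ from $k$ observations is
$$
\tau_k(\rho,\nu)=\sum_{w\in A^k}\min\{\rho(w),\nu(w)\}.
$$
Let $\tau_k(H_0,H_1)$ be its supremum over $\rho\in H_0$ and $\nu\in H_1$. Uniform consistency requires $\tau_k(H_0,H_1)\to0$. We ask how fast this convergence must be to imply uniform consistency, and what error can then be guaranteed.

\smallskip\noindent{\bf The results.}
Logarithms are to base $2$. Put $T_1=2$ and $T_{j+1}=2^{T_j}$, and write $\log^*k=j$ when $T_j\le k<T_{j+1}$. The $i$-fold iterated logarithm is denoted by $\log^{(i)}$, with $\log^{(0)}n=n$.

\smallskip\noindent{\bf Theorem.}
{\em Let $A$ be finite and $a=\log|A|\ge1$.

(1) For any families $H_0,H_1$ of stationary processes there is a test whose probability of error, for every $J$ and all $n\ge T_{J+1}$, is at most
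$$
C\prod_{j=1}^J\ \min_{\log^*k=j}\tau_k(H_0,H_1)^{1/k},
$$
where $C$ depends only on $|A|$.

(2) Let $r_k\in(0,1]$. The condition ``$\tau_k(H_0,H_1)\le r_k$ for all large $k$'' guarantees a uniformly consistent test if and only if $\sum_j\max_{\log^*k=j}k^{-1}\log(1/r_k)=\infty$.

(3) Let $0<\epsilon<a$, with $a/\epsilon$ not an integer, and let $m=\lfloor a/\epsilon\rfloor$. Among hypotheses with $\tau_k(H_0,H_1)\le2^{-\epsilon k}$ for all $k$, the worst minimax error is
$$
\big(\log^{(m-1)}n\big)^{-\gamma+o(1)},\qquad \gamma=\frac{(m+1)\epsilon-a}{m\epsilon}.
$$}

So stationarity and exponential separation of pairs give a sample size that depends only on the alphabet, the exponent and the required error. In the worst case this sample size is a tower of exponentials. For binary processes, the exponents $\epsilon=0.75$, $0.4$ and $0.3$ lead to the worst-case errors
$$
n^{-2/3+o(1)},\qquad(\log n)^{-1/4+o(1)},\qquad(\log\log n)^{-2/9+o(1)}.
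$$
Statements (2) and (3) concern all hypotheses with a given separation. Particular hypotheses can be much easier to test.

The upper bounds rest on the following observation. Suppose a sample is plausible under both $\rho$ and $\nu$ at every block length. Then most of its $k$-blocks lie in a set to which a universal code gives total probability not much more than $\tau_k(\rho,\nu)$. On blocks exponentially longer than $k$, the code can afford to describe this set, and it saves about $k^{-1}\log(1/\tau_k)$ bits per letter. The savings at successive scales add up, and only $a$ bits per letter are available.

\smallskip\noindent{\bf Prior work.}
The closest work is \cite{R14}. Conditions for other kinds of consistency are given in \cite{Nobel,R12}, and the subject is surveyed in \cite{R19}. Yao \cite{Yao1,Yao2} recently settled some of the conjectured implications between these kinds of consistency. These results concern the existence of tests and not sample sizes.

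At a fixed sample size, the minimax error is determined by the total variation distance between the \emph{convex hulls} of the hypotheses. This is due to Le Cam and Kraft \cite{Kraft}; see \cite{LRR} for the general form. The difficulty in our problem is to pass from pairs to hulls. For i.i.d.\ data this is classical \cite{Hoeffding,Birge}, and over a finite alphabet exponential decay is preserved. Over an infinite alphabet the composite exponent can be smaller than the worst pairwise one \cite{MSW}. For dependent data, composite error exponents are obtained in \cite{FH,Lami} under structural assumptions on the hypotheses, which we do not make.

Several ideas are borrowed. Tests built from universal codes appear in \cite{Ziv,Kieffer,RA}, and the comparison of code lengths with likelihoods is that of \cite{Barron}. Our use of many scales is an entropy decrement argument of the kind used by Tao \cite{Tao}. Gowers \cite{Gowers} showed that the tower arising from the analogous argument for graph regularity is unavoidable. Finally, Shields \cite{Shields} proved that no code has a redundancy rate valid for all ergodic processes. Our bounds do not conflict with this, since they control a sum over scales and not any single scale.

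\section{Preliminaries}

The alphabet $A$ is finite and contains $0$ and $1$, and $a=\log|A|$. The letter $C$ denotes constants that depend only on $|A|$ and may change from line to line. We write $x_{s..t}$ for $x_s\dots x_t$, and $\rho(w)$ for the probability that the process $\rho$ starts with the word $w$. Subwords always consist of consecutive letters.

Let $\S$ be the set of stationary processes and $\E$ the set of stationary ergodic ones. We give $\S$ the topology of the distributional distance, in which convergence means convergence of $\rho(w)$ for every word $w$. This space is compact \cite{Gray}. The closure of $H$ is $\cl H$.

Hypotheses are non-empty subsets of $\S$, and a {\bf test} is a map from words to $\{0,1\}$. The {\bf minimax error} is
$$
R_n(H_0,H_1)=\inf_\phi\Big(\sup_{\rho\in H_0}\rho\big(\phi(X_{1..n})=1\big)+\sup_{\nu\in H_1}\nu\big(\phi(X_{1..n})=0\big)\Big).
$$
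A constant test shows that $R_n\le1$. A uniformly consistent test exists exactly when $R_n\to0$.

The overlap $\tau_k(\rho,\nu)$ is non-increasing in $k$. Define
$$
\eta_k(\rho,\nu)=\frac1k\log\frac1{\tau_k(\rho,\nu)}\in[0,\infty],\qquad
\Lambda_J(\rho,\nu)=\sum_{j=1}^J\max_{T_j\le k<T_{j+1}}\eta_k(\rho,\nu).
$$
Let $\Lambda=\lim_J\Lambda_J$, and let $\Lambda_J(H_0,H_1)$ be the infimum of $\Lambda_J$ over $H_0\times H_1$. Two hypotheses are {\bf $\epsilon$-separated} if $\tau_k(H_0,H_1)\le2^{-\epsilon k}$ for every $k\ge1$.

The {\bf $k$-blocks} of $x\in A^n$ are the words $x^{k,i}=x_{(i-1)k+1..ik}$, $1\le i\le\lfloor n/k\rfloor$. We use a standard two-part {\bf code}. For $w\in A^K$ and $k\mid K$, let $t_k(w)$ be the number of distinct $k$-blocks of $w$, and let $h_k(w)$ be the entropy of the empirical distribution of its $k$-blocks. Put
$$
L(w)=\log K+\min_{k\mid K}\Big\{t_k(w)(ak+\log K+1)+\frac Kk\,h_k(w)\Big\},\qquad Q(w)=2^{-L(w)}.
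$$
For $B\subset A^K$ let $Q(B)=\sum_{w\in B}Q(w)$.

\begin{lemma}\label{l:code}
We have $Q(A^K)\le1$, and $0\le L(w)\le aK+C\log(2K)$ for all $w\in A^K$.
\end{lemma}
\begin{proof}
Fix $k\mid K$. If the $k$-blocks of $w$ have empirical distribution $P$, then $2^{-(K/k)h_k(w)}=\prod_iP(w^{k,i})$. The sum of these products over all such $w$ is at most $1$. At most $(|A|^kK)^t$ empirical distributions have support of size $t$. Hence $Q(A^K)\le K^{-1}\sum_{k\mid K}\sum_{t\ge1}2^{-t}\le1$. For the upper bound on $L$, take $k=1$.
\end{proof}

\section{Main results}

For $x\in A^n$ and $\rho\in\S$, we measure the evidence that $x$ gives against $\rho$ by
$$
\hat e(x,\rho)=\sum_{k=1}^n\frac1{k(k+1)}\cdot\frac1{\lfloor n/k\rfloor}\sum_{i=1}^{\lfloor n/k\rfloor}\frac{Q(x^{k,i})}{\rho(x^{k,i})},
$$
where division by $0$ gives $\infty$. Let $\hat e(x,H)=\inf_{\rho\in H}\hat e(x,\rho)$. The {\bf test} is
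$$
\psi_{H_0,H_1}(x)=\begin{cases}0&\text{if }\hat e(x,H_0)<\hat e(x,H_1),\\1&\text{otherwise.}\end{cases}
$$
It has no parameters other than the hypotheses.

\begin{theorem}[finite-sample bound]\label{t:bound}
For all $H_0,H_1\subset\S$, all $J\ge1$ and all $n\ge T_{J+1}$, the probability of error of $\psi_{H_0,H_1}$ under any process in $H_0\cup H_1$ is at most
$$
C\,2^{-\Lambda_J(H_0,H_1)}.
$$
In particular, the test is uniformly consistent if $\Lambda(\rho,\nu)=\infty$ for all $\rho\in\cl H_0$ and $\nu\in\cl H_1$.
\end{theorem}

As a condition on the rate of separation, divergence of the series cannot be weakened.

\begin{theorem}[the threshold]\label{t:threshold}
Let $r_k\in(0,1]$ for $k\ge1$, and consider the series
\begin{equation}\label{e:series}
\sum_{j=1}^\infty\ \max_{T_j\le k<T_{j+1}}\frac1k\log\frac1{r_k}.
\end{equation}
If it diverges, then $\psi_{H_0,H_1}$ is uniformly consistent for all $H_0,H_1\subset\S$ such that $\tau_k(H_0,H_1)\le r_k$ for all large $k$. If it converges, then there are countable $H_0,H_1\subset\E$ such that $\tau_k(H_0,H_1)\le r_k$ for all large $k$, and $R_n(H_0,H_1)=1$ for every $n$.
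\end{theorem}

\begin{theorem}[rates under exponential separation]\label{t:rate}
Let $0<\epsilon\le a$, $m=\lfloor a/\epsilon\rfloor$ and $\gamma=((m+1)\epsilon-a)/(m\epsilon)$.

(i) For $\epsilon$-separated $H_0,H_1\subset\S$, the probability of error of $\psi_{H_0,H_1}$ is at most $(\log^{(m-1)}n)^{-\gamma+o(1)}$. The $o(1)$ term depends only on $n$, $|A|$ and $\epsilon$.

(ii) If $a/\epsilon$ is not an integer, then for every $\delta>0$ there are countable $\epsilon$-separated $H_0,H_1\subset\E$ with $R_n(H_0,H_1)\ge(\log^{(m-1)}n)^{-\gamma-\delta}$ for all large $n$.

Consequently, if $a/\epsilon$ is not an integer, the supremum of $R_n(H_0,H_1)$ over all $\epsilon$-separated hypotheses is $(\log^{(m-1)}n)^{-\gamma+o(1)}$.
\end{theorem}

As $\epsilon$ decreases from $a/m$ to $a/(m+1)$, the exponent $\gamma$ decreases from $1/m$ to $0$, and then one more logarithm appears. At the transition points $\epsilon=a/m$ we do not claim that the upper bound is tight. The theorems are proved in Section~\ref{s:proofs}.

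\section{Examples}

If $\limsup_k\eta_k(\rho,\nu)>0$, then $\Lambda(\rho,\nu)=\infty$. Theorem~\ref{t:bound} therefore gives the following statement, in which the exponent may depend on the pair.

\begin{corollary}
Let $H_0,H_1\subset\S$ be closed. Suppose that for every $\rho\in H_0$ and $\nu\in H_1$ there is an $\epsilon>0$ such that $\tau_k(\rho,\nu)\le2^{-\epsilon k}$ for infinitely many $k$. Then $\psi_{H_0,H_1}$ is uniformly consistent.
\end{corollary}

The statistic $\hat e$ also gives confidence sets, with no hypotheses specified. The next statement is read off from (\ref{e:markov}) and (\ref{e:key}) below.

\begin{corollary}
Let $0<\alpha<1$. Under every $\rho\in\S$, the set $\{\mu\in\S:\hat e(X_{1..n},\mu)<1/\alpha\}$ contains $\rho$ with probability at least $1-\alpha$. If $n\ge T_{J+1}$, then for every sample any two members $\mu,\mu'$ of this set satisfy $\Lambda_J(\mu,\mu')\le\log(C/\alpha)$.
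\end{corollary}

The remaining examples, and both lower bounds, use one construction. For a random word $U$ of length $N$, let $\rho_U$ be the process obtained by concatenating independent copies of $U$ and shifting the result by an independent uniform element of $\{0,\dots,N-1\}$. It is stationary. It is also ergodic, since by the law of large numbers the frequency of every word tends a.s.\ to a constant. For a non-random word $u$, the process $\rho_u$ is periodic.

\begin{lemma}\label{l:mix}
Let $U,U'$ be random words of length $N$ whose first $N'$ letters coincide. If $\rho_U\in H_0$, and $\rho_u\in H_1$ for every value $u$ of $U'$, then $R_n(H_0,H_1)\ge(N'-n+1)/N$.
\end{lemma}
\begin{proof}
Let $\bar\nu$ be the average of $\rho_u$ over the distribution of $U'$. Given that the shift is at most $N'-n$, the sample has the same distribution under $\rho_U$ and $\bar\nu$. So $\rho_U(\phi=1)+\bar\nu(\phi=0)\ge(N'-n+1)/N$ for every test $\phi$.
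\end{proof}

\noindent{\bf A coin against all separated alternatives.}
Let $A=\{0,1\}$ and $0<\epsilon<1$. Let $H_0$ consist of the fair coin, and $H_1$ of all ergodic processes that are $\epsilon$-separated from it. Theorem~\ref{t:bound} gives a uniformly consistent test.

The sufficient condition of \cite{R14} does not apply here, even to larger hypotheses. To see this, fix a word $u$ and consider the periodic process generated by $u^N0^{GN|u|}$. For $k\le N|u|$ it produces at most $|u|+1+2k$ words of length $k$, and it gives $0^k$ probability at least $1-2/G$. For larger $k$ it produces at most $(G+1)k$ words. It therefore lies in $H_1$ if first $G$ and then $N$ are taken large. Its limit as $N\to\infty$ has $\rho_u$ as an ergodic component of positive weight. Hence a closed set that contains $H_1$ and is closed under ergodic decomposition contains all periodic processes, and so contains the coin.

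\smallskip\noindent{\bf The alphabet must be finite.}
Given $\epsilon>0$, take disjoint finite sets $A_N$ with $|A_N|\ge2^\epsilon N$, $N\ge1$, and let $U_N$ be uniform on $A_N^N$. Let $H_0$ consist of the processes $\rho_{U_N}$, and $H_1$ of the processes $\rho_u$ with $u\in\bigcup_NA_N^N$. For a pair with the same $N$ we have $\tau_k\le N|A_N|^{-k}\le2^{-\epsilon k}$, and for other pairs $\tau_k=0$. Yet $R_n=1$ for all $n$, by Lemma~\ref{l:mix}.

\smallskip\noindent{\bf Metrics.}
We use Proposition~1 of \cite{R14}: for distinct $\rho,\nu\in\E$, there is no uniformly consistent test of $\{\rho\}$ against the ergodic processes in a distributional ball of positive radius around $\nu$.

\begin{proposition}\label{p:metric}
Let $\dist$ be a pseudometric on $\E$ such that any two subsets of $\E$ at positive distance admit a uniformly consistent test. Then $\dist$ is identically zero.
\end{proposition}
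\begin{proof}
Suppose $\dist(\rho,\nu)=2\delta>0$, and let $F=\{\mu\in\E:\dist(\mu,\nu)\ge\delta\}$. There is a uniformly consistent test of $\{\nu\}$ against $F$. Probabilities of words are continuous on $\S$, so $\nu\notin\cl F$. Thus $\E\setminus F$ contains all ergodic processes in some distributional ball around $\nu$. But $\E\setminus F$ is at distance at least $\delta$ from $\rho$, which contradicts the result just quoted.
\end{proof}

\section{Proofs}\label{s:proofs}

\subsection{Upper bounds}

By stationarity and Lemma~\ref{l:code}, each ratio $Q(X^{k,i})/\rho(X^{k,i})$ has $\rho$-expectation at most $1$. Hence so does $\hat e(X_{1..n},\rho)$, and
\begin{equation}\label{e:markov}
\rho\big(\hat e(X_{1..n},\rho)\ge\xi\big)\le1/\xi\qquad\text{for all }\xi>0.
\end{equation}
This is the only use of probability in the upper bounds.

\begin{lemma}\label{l:reduce}
Suppose that $\max\{\hat e(x,\rho),\hat e(x,\nu)\}\ge\xi$ for all $x\in A^n$, $\rho\in H_0$ and $\nu\in H_1$. Then the probability of error of $\psi_{H_0,H_1}$ on samples of size $n$ is at most $1/\xi$.
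\end{lemma}
\begin{proof}
If $\mu\in H_i$ and $\hat e(x,\mu)<\xi$, then $\hat e(x,H_i)<\xi\le\hat e(x,H_{1-i})$, so the test outputs $i$. Now apply (\ref{e:markov}).
\end{proof}

For the next lemma, fix $x\in A^n$, processes $\rho,\nu\in\S$, and a finite $\xi\ge1$ such that $\hat e(x,\rho)\le\xi$ and $\hat e(x,\nu)\le\xi$. For $2\le k\le n$ define
$$
B_k=\Big\{w\in A^k:\min\{\rho(w),\nu(w)\}\ge\frac{Q(w)}{8\xi k^3}\Big\},\qquad g_k=\frac1k\log\frac1{Q(B_k)}\ge0.
$$
Summing over $B_k$ gives $Q(B_k)\le8\xi k^3\tau_k(\rho,\nu)$, that is,
\begin{equation}\label{e:g}
\eta_k(\rho,\nu)\le g_k+\frac{\log(8\xi k^3)}k .
\end{equation}
Let $y$ be a prefix of $x$ of length $n'\ge n/2$. For $k\mid n'$ let
$$
\ell_k=\frac1{n'}\sum_{i=1}^{n'/k}L(y^{k,i})
$$
be its code length per letter at block length $k$. By Lemma~\ref{l:code},
\begin{equation}\label{e:ell}
0\le\ell_k\le a+C\,\frac{\log(2k)}k .
\end{equation}
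For any $K\le n$, the largest multiple of $K$ not exceeding $n$ is an admissible value of $n'$.

\begin{lemma}[decrement of the code length]\label{l:dec}
Let $k\ge2$ and $k\mid n'$. Then
\begin{equation}\label{e:last}
(1-1/k)\,g_k\le\ell_k .
\end{equation}
If moreover $k\mid K\mid n'$, then, with $t=\min\{|A|^k,\ |B_k|+K/k^2\}$,
\begin{equation}\label{e:dec}
(1-1/k)\,g_k\le\ell_k-\ell_K+\frac1k+\frac tK\,(ak+2\log K+1).
\end{equation}
If also $K\ge|A|^{2k}$, then
\begin{equation}\label{e:dec2}
(1-1/k)\,g_k\le\ell_k-\ell_K+C/k .
\end{equation}
\end{lemma}
\begin{proof}
The $k$-blocks of $y$ make up at least half of those of $x$. So the average of $Q/\rho$ over them is at most $2k(k+1)\xi\le4k^2\xi$, and the fraction of them with $Q/\rho>8\xi k^3$ is at most $1/(2k)$. The same holds for $\nu$. Thus at most a fraction $1/k$ of the $k$-blocks of $y$ lie outside $B_k$. In particular, $B_k$ is non-empty and $g_k$ is finite. Each $w\in B_k$ satisfies $Q(w)\le Q(B_k)$, so $L(w)\ge kg_k$. This proves (\ref{e:last}).

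For $w\in A^k$ put
$$
P(w)=\frac12\,Q(w)+\frac12\,\frac{Q(w)}{Q(B_k)}\,\mathbf 1_{B_k}(w).
$$
Then $\sum_wP(w)\le1$ and $-\log P(w)\le L(w)+1-kg_k\mathbf 1_{B_k}(w)$. Entropy does not exceed cross-entropy, so every $v\in A^K$ satisfies
$$
L(v)\le\log K+t_k(v)(ak+\log K+1)-\sum_{i=1}^{K/k}\log P(v^{k,i}).
$$
The number $t_k(v)$ is at most $|A|^k$. It is also at most $|B_k|$ plus the number of $k$-blocks of $v$ outside $B_k$. Hence its average over the $K$-blocks $v$ of $y$ is at most $t$. Sum the last display over these $v$, divide by $n'$, and use $t\ge1$. The result is (\ref{e:dec}).

Finally, $(ak+2\log K+1)/K$ decreases in $K$. For $K\ge|A|^{2k}$ the last term of (\ref{e:dec}) is therefore at most $(5ak+1)2^{-ak}\le C/k$.
\end{proof}

\smallskip\noindent{\em Proof of Theorem~\ref{t:bound}.}
Let $n\ge T_{J+1}$, $x\in A^n$ and $\rho,\nu\in\S$. We claim that
\begin{equation}\label{e:key}
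\Lambda_J(\rho,\nu)\le C+\log\xi,\qquad\text{where }\xi=\max\{1,\hat e(x,\rho),\hat e(x,\nu)\}.
\end{equation}
We may assume $\xi<\infty$. Let $\lambda_j$ be the $j$th term of $\Lambda_J(\rho,\nu)$. Fix $j_0\ge3$, depending only on $|A|$, such that $2^k\ge2ak$ for all $k\ge T_{j_0}$.

For $j<j_0$, $j\le J$, apply (\ref{e:g}), (\ref{e:ell}) and (\ref{e:last}) to the $k$ at which $\lambda_j$ is attained. This gives $\lambda_j\le C+(\log\xi)/T_j$.

For $j_0\le j\le J$, round the maximizing $k$ up to a power of two, and call the result $k_j$. Then $T_j\le k_j\le T_{j+1}$. Since $\tau_k$ is non-increasing, $\lambda_j\le2\eta_{k_j}(\rho,\nu)$. If $j+3\le J$, then
$$
k_{j+3}\ge T_{j+3}\ge2^{2^{k_j}}\ge|A|^{2k_j}.
$$
Choose $n'$ to be a multiple of $T_{J+1}$. Within each residue class of $j$ modulo $3$, apply (\ref{e:dec2}) to consecutive members and (\ref{e:last}) to the last one. The code lengths telescope, and by (\ref{e:ell}) we obtain $\sum_{j=j_0}^Jg_{k_j}\le C$. Together with (\ref{e:g}), this yields
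$$
\Lambda_J(\rho,\nu)\le C+\Big(\sum_{j<j_0}\frac1{T_j}+\sum_{j\ge j_0}\frac2{T_j}\Big)\log\xi .
$$
The bracket is at most $\frac12+\frac14+2\sum_{j\ge3}T_j^{-1}<1$, and (\ref{e:key}) follows.

If $\Lambda_J(H_0,H_1)$ exceeds the constant $C$ in (\ref{e:key}), then Lemma~\ref{l:reduce} bounds the error by $2^{C-\Lambda_J(H_0,H_1)}$. Otherwise that bound is trivial. This proves the first statement.

For the second, note that each $\Lambda_J$ is a continuous map from $\S\times\S$ to $[0,\infty]$. For any finite $s$, the open sets $\{\Lambda_J>s\}$ increase with $J$ and cover the compact set $\cl H_0\times\cl H_1$. So one of them covers it, and $\Lambda_J(H_0,H_1)\to\infty$.\qed

\medskip\noindent{\em Proof of Theorem~\ref{t:rate}(i).}
Fix $\sigma$ with $0<\sigma<(m+1)\epsilon-a$. For an integer $k\ge2$ put $\xi=2^{\sigma k}$ and
$$
k_1=k,\qquad k_2=k\lceil2^{m\epsilon k}\rceil,\qquad k_{j+1}=k_j|A|^{2k_j}\quad(2\le j\le m).
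$$
Below, $o(1)$ refers to $k\to\infty$ and is uniform in the hypotheses and the sample.

Let $n\ge k_{m+1}$. Suppose that $\hat e(x,\rho)\le\xi$ and $\hat e(x,\nu)\le\xi$ for some $x\in A^n$, $\rho\in H_0$ and $\nu\in H_1$. Choose $n'$ to be a multiple of $k_{m+1}$. By (\ref{e:g}),
$$
g_{k_1}\ge\epsilon-\sigma-o(1),\qquad g_{k_j}\ge\epsilon-o(1)\quad(2\le j\le m+1).
$$
By Lemma~\ref{l:code},
$$
|B_k|\le Q(B_k)\big/\min_{w\in A^k}Q(w)\le2^{(a-\epsilon+\sigma+o(1))k}.
$$
Since $a-\epsilon+\sigma<m\epsilon$, the ratio $|B_k|/k_2$ is exponentially small in $k$. So for $K=k_2$ the last term of (\ref{e:dec}) is at most $(|B_k|/k_2+k^{-2})\,O(k)=o(1)$.

Add up (\ref{e:dec}) for $(k_1,k_2)$, (\ref{e:dec2}) for $(k_j,k_{j+1})$ with $2\le j\le m$, and (\ref{e:last}) for $k_{m+1}$. We get
$$
(m+1)\epsilon-\sigma-o(1)\le\ell_{k_1}\le a+o(1),
$$
which is false for large $k$. By Lemma~\ref{l:reduce}, the error is therefore at most $2^{-\sigma k}$ whenever $k$ is large and $n\ge k_{m+1}$.

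The definition of the scales gives $\log^{(m-1)}k_{m+1}=2^{(m\epsilon+o(1))k}$. Given $n$, take the largest $k$ with $k_{m+1}\le n$. Then $\log^{(m-1)}n\le2^{(m\epsilon+o(1))k}$, so the error is at most $(\log^{(m-1)}n)^{-\sigma/(m\epsilon)+o(1)}$. The test does not depend on $\sigma$, so we may let $\sigma$ increase to $(m+1)\epsilon-a$.\qed

\subsection{The threshold}

To bound overlaps from above we use
\begin{equation}\label{e:support}
\tau_k(\rho,\nu)\le\rho\big(\{w\in A^k:\nu(w)>0\}\big).
\end{equation}

\noindent{\em Proof of Theorem~\ref{t:threshold}.}
If (\ref{e:series}) diverges, then $\Lambda_J(H_0,H_1)\to\infty$ and Theorem~\ref{t:bound} applies.

Suppose it converges, and denote its terms by $\lambda_j$. We reserve an arithmetic progression of positions for each scale. Put $\theta_j=\lambda_{j-1}+\lambda_j+2^{-j}$, and fix $j_0\ge4$ with $\sum_{j\ge j_0}\theta_j\le1/2$. For $j\ge j_0$, let $q_j$ be the power of two with $\theta_j\le1/q_j<2\theta_j$, and let $p_j=T_j^2$. Since $q_j\le2^j\le T_j$, we have $q_j\mid p_j\mid p_{j+1}$.

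As $\sum_j1/q_j\le1$, there is a binary prefix code with word lengths $\log q_j$. Reading its words as least significant digits, we obtain pairwise disjoint sets of integers $F_j$, $j\ge j_0$, where $F_j$ is a residue class modulo $q_j$. Let $G_j=F_{j_0}\cup\dots\cup F_j$ and $f_j=\sum_{i=j_0}^j1/q_i$. In any interval of length $k$, the number of elements of $G_j$ differs from $kf_j$ by at most $j$.

For $J\ge j_0$, let $\mathcal U_J$ be the set of words $u$ of length $p_J$ such that $u_t=u_{t'}$ whenever, for some $j_0\le i\le J$, we have $t,t'\in F_i$ and $t\equiv t'\pmod{p_i}$. Let $U_J$ be uniform on $\mathcal U_J$, and set
$$
H_0=\{\rho_{U_J}:J\ge j_0\},\qquad H_1=\{\rho_u:u\in\mathcal U_J,\ J\ge j_0\}.
$$
Lemma~\ref{l:mix} gives $R_n\ge1-n/p_J$ for every $J$, so $R_n=1$.

It remains to bound the overlap of $\rho_{U_J}$ and $\rho_u$, where $u\in\mathcal U_{J'}$ and $J,J'$ are arbitrary. Let $p_{j-1}<k\le p_j$ with $j>j_0$.

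For every $i\ge j_0$, the sequence $uuu\dots$ is $p_i$-periodic on $F_i$. For $i\le J'$ this follows from the definition of $\mathcal U_{J'}$, and for $i>J'$ it follows from $p_{J'}\mid p_i$. So the sequence is $p_j$-periodic on $G_j$. A subword is thus determined by its starting position modulo $p_j$ and its letters outside $G_j$. Hence there are at most $p_j|A|^{k(1-f_j)+j}$ subwords of length $k$.

Now take any window of length $k$ in a concatenation of independent copies of $U_J$. Two positions outside $G_{j-1}$ that are constrained to carry the same letter are at distance at least $p_j\ge k$. So the letters of the window outside $G_{j-1}$ are independent and uniform. Therefore $\rho_{U_J}(w)\le|A|^{-k(1-f_{j-1})+j}$ for every $w\in A^k$.

By (\ref{e:support}) and $a\ge1$,
$$
\log\tau_k(\rho_{U_J},\rho_u)\le\log p_j+2aj-ak/q_j\le2T_{j-1}+2aj-k2^{-j}-k(\lambda_{j-1}+\lambda_j).
$$
Since $k>T_{j-1}^2$, the first three terms on the right have a negative sum for all large $j$, whatever $J$ and $u$ are. Also $T_{j-1}\le k<T_{j+1}$, so $-k(\lambda_{j-1}+\lambda_j)\le\log r_k$. Hence $\tau_k(H_0,H_1)\le r_k$ for all large $k$.\qed

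\subsection{The lower bound on the rate}

Theorem~\ref{t:rate}(ii) uses $m$ components with periods growing as a tower, each taking about $\epsilon$ bits per letter. To get the exact value of $\gamma$, the first component has to be harder to learn than a periodic one. We make it a random function of the recent past of all $m$ components.

In the next two lemmas, $m,b\ge1$ and $I\ge2$ are fixed integers, and $\Sigma$ is a set of size $2^b$. The set $\Sigma^0$ is a single point. The integer $\kappa$ is large, and
$$
p=\big\lfloor2^{(1-1/I)mb\kappa}\big\rfloor .
$$

\begin{lemma}[a random codebook]\label{l:book}
For all large $\kappa$ there is a random map $\Phi:(\Sigma^{m-1})^p\to(\Sigma^m)^p$ with the following properties.

(a) $\Phi$ is at most two-to-one.

(b) If $D$ is uniform and independent of $\Phi$, then $\P(\Phi(D)=z)\le4\cdot2^{-mbp}$ for all $z$.

(c) For each $k\le p$, the words in the range of $\Phi$ have, in total, at most $2^{(m-1)bk}$ prefixes of length $k$ and at most $2^{b\kappa}I^k2^{(m-1)bk}$ subwords of length $k$.
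\end{lemma}
\begin{proof}
Let $F$ be a table of independent uniform elements of $\Sigma$. Its entries are $F(t)$ for $1\le t\le\kappa$, and $F(v,i)$ for $v\in(\Sigma^m)^\kappa$ and $1\le i\le p$. For $\omega\in(\Sigma^{m-1})^p$ define $z=\Psi_F(\omega)$ recursively. For $t\le\kappa$ put $z_t=(F(t),\omega_t)$. For $t>\kappa$ put $z_t=(F(v,i),\omega_t)$, where $v=z_{t-\kappa..t-1}$ and $i$ is the number of occurrences of $v$ in $z_{1..t-1}$.

The map $\Psi_F$ is injective. Let $D$ be uniform and independent of $F$. For a given $z$, the event $\Psi_F(D)=z$ prescribes the value of $D$ and the values of $p$ distinct entries of $F$. So $\Psi_F(D)$ is uniform on $(\Sigma^m)^p$.

Call $z$ good if no word of length $\kappa$ occurs in it more than $I$ times. If $z$ is not good, then some such word has two overlapping occurrences or $I+1$ disjoint ones. For uniform $z$, this has probability at most
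$$
p\kappa\,2^{-mb\kappa}+p^{I+1}2^{-Imb\kappa}\le(\kappa+1)2^{-mb\kappa/I},
$$
which is less than $1/4$ for large $\kappa$. By Markov's inequality, with probability at least $1/2$ the table $F$ is such that $\Psi_F(\omega)$ is good for at least half of all $\omega$.

Condition $F$ on this event. Choose an at most two-to-one map $\chi_F$ from the set of all $\omega$ into the set of those for which $\Psi_F(\omega)$ is good, and put $\Phi=\Psi_F\circ\chi_F$. Property (a) is clear. For (b), the conditioning and the map $\chi_F$ each increase probabilities by a factor of at most $2$.

For (c), a prefix of length $k$ of $\Psi_F(\omega)$ is determined by $\omega_{1..k}$. In a good word $\Psi_F(\omega)$, any $\kappa$ consecutive letters leave at most $I2^{(m-1)b}$ possibilities for the next one. So for $k>\kappa$ there are at most $2^{mb\kappa}(I2^{(m-1)b})^{k-\kappa}$ subwords of length $k$. For $k\le\kappa$ there are at most $2^{mbk}$. Both numbers are within the stated bound.
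\end{proof}

\begin{lemma}[a word unlike its independent copies]\label{l:word}
Fix a real $\beta$ and an integer $c$ with $0\le c\le\beta$ and $b\ge\beta+\log I+1$. Put $\Delta=\beta-c+\log I+1$. For all large $\kappa$ there is a random word $X$ over an alphabet of size $2^{c+mb}$, of a fixed length $N$ with $\log^{(m-1)}N\ge p$, such that
$$
\P\big(X_{s+1..s+k}\text{ is a subword of }x\big)\le2^{\Delta\kappa-\beta k}
$$
for every value $x$ of $X$ and all $s\ge0$, $k\ge1$ with $s+k\le N$.
\end{lemma}
\begin{proof}
Let $P_1$ be the power of two in $[\kappa,2\kappa)$. Put $P_2=2^p$ and $P_{j+1}=2^{P_j}$ for $j\ge2$. For large $\kappa$, each $P_j$ divides the next. Set $N=pP_m$, so that $\log^{(m-1)}N\ge p$.

Take the following independent periodic random sequences, each having independent terms within one period:
\begin{itemize}
\item copies $\Phi_1,\Phi_2,\dots$ of the map in Lemma~\ref{l:book}, with period $P_1$;
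\item for each $2\le j\le m$, uniform elements $D^j_1,D^j_2,\dots$ of $\Sigma^p$, with period $P_j$;
\item uniform elements $Y_1,Y_2,\dots$ of a set of size $2^c$, with period $\kappa^2$.
\end{itemize}
View $D_i=(D_i^2,\dots,D_i^m)$ as an element of $(\Sigma^{m-1})^p$. Let $Z$ be the concatenation of the \emph{pieces} $\Phi_i(D_i)$, $1\le i\le P_m$, and let $X_t=(Y_t,Z_t)$ for $t\le N$.

Fix a value $x=(y,z)$, together with values of the above sequences that produce it. Let $\pi_Y$ be the probability that $Y_{s+1..s+k}$ is a subword of $y$, and define $\pi_Z$ in the same way. The probability in the lemma is at most $\pi_Y\pi_Z$. The word $y$ has at most $\kappa^2$ subwords of each length, so
\begin{equation}\label{e:Y}
\pi_Y\le\kappa^2\,2^{-ck}\qquad\text{for }k\le\kappa^2 .
\end{equation}
Let $u$ be the number of pieces that the window $s+1,\dots,s+k$ meets. Any window of length $k$ meets at most $k/p+2$ pieces and contains at least $k/p-2$ complete ones.

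\smallskip{\em Case 1: $u\le P_1$.}
The pieces met by the window are independent. By Lemma~\ref{l:book}(b), $Z_{s+1..s+k}$ takes each value with probability at most $4^u2^{-mbk}$.

A subword of $z$ consists of a subword of one piece, followed by prefixes (possibly complete) of the next pieces. There are $P_1$ choices for the index of the first piece modulo $P_1$, and at most $k$ choices for the length of the first part. By Lemma~\ref{l:book}(c), $z$ has at most $P_1k\,2^{b\kappa}I^k2^{(m-1)bk}$ subwords of length $k$. Hence
\begin{equation}\label{e:Z}
\pi_Z\le2\kappa k\,4^{k/p+2}\,2^{b\kappa-(b-\log I)k}.
\end{equation}
If $k\le\kappa$, then (\ref{e:Y}) and $c\le\beta$ give $\pi_Y\le\kappa^22^{(\beta-c)\kappa-\beta k}$. If $\kappa<k\le\kappa^2$, multiply (\ref{e:Y}) by (\ref{e:Z}). Since $c+b-\log I-\beta>0$, we get
$$
\pi_Y\pi_Z\le\kappa^{O(1)}\,2^{b\kappa-(c+b-\log I-\beta)k-\beta k}\le\kappa^{O(1)}\,2^{(\beta-c+\log I)\kappa-\beta k}.
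$$
If $k>\kappa^2$, then (\ref{e:Z}) gives $\log\pi_Z\le-(\beta+1-o(1))k$ as $\kappa\to\infty$, uniformly in $k$. In all three ranges the required bound holds for large $\kappa$.

\smallskip{\em Case 2: $P_{j-1}<u\le P_j$ for some $2\le j\le m$.}
A subword of $z$ is determined by its starting position modulo $pP_j$ and by the values of $D^{j+1},\dots,D^m$ on the pieces it meets. So $z$ has at most $pP_j\,2^{(m-j)b(k+2p)}$ subwords of length $k$.

Condition on all the maps $\Phi_i$ and on the sequences $D^2,\dots,D^{j-1}$. Since $u\le P_j$, the pieces met by the window are then independent. By Lemma~\ref{l:book}(a), each takes any given value with probability at most $2^{1-(m-j+1)bp}$. Using the complete pieces only, we obtain
$$
\log\pi_Z\le\log(pP_j)+k/p+4mbp-bk .
$$
Here $k\ge(P_{j-1}-1)p\ge(\kappa-1)p$, and $\log P_j$ equals $p$ or $P_{j-1}$. So the first three terms are $o(k)$ as $\kappa\to\infty$, uniformly in $k$. Since $b\ge\beta+1$, we get $\pi_Z\le2^{-\beta k}$ for large $\kappa$.

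As $u\le P_m$, the two cases cover all windows.
\end{proof}

\smallskip\noindent{\em Proof of Theorem~\ref{t:rate}(ii).}
{\em Encoding.} Fix integers $I\ge2$ and $q\ge2$. A \emph{cell} is a word of the form
$$
0^q\,1\,f\,1\,v_1\,1\,v_2\,1\cdots v_q\,1,\qquad f\in\{0,1\},\quad v_i\in A^{q-1}.
$$
Its length is $M=q^2+q+3$, and we call $f$ its flag. In a concatenation of cells, $0^q$ occurs only at the beginnings of cells, and neither $0^M$ nor $1^M$ occurs. Put
$$
\beta=\epsilon M,\qquad b=\lceil\beta+\log I\rceil+1,\qquad c=\lfloor aq(q-1)\rfloor-mb .
$$
As $q\to\infty$ with $I$ fixed, $b/M\to\epsilon$ and $c/M\to a-m\epsilon$. The last limit lies in $(0,\epsilon)$, because $a/\epsilon$ is not an integer. So for large $q$ we have $0\le c\le\beta$, and Lemma~\ref{l:word} applies. Its alphabet has at most $|A|^{q(q-1)}$ letters, and we fix an injective encoding of these letters by tuples $(v_1,\dots,v_q)$.

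\smallskip{\em The hypotheses.} For each large integer $l$, take the word $X$ of Lemma~\ref{l:word} with $\kappa=l^2$. Denote its parameters by $p_l$ and $N_l$. Let $V_l$ be the concatenation of $N_l$ cells, where the $t$th cell encodes $X_t$ and has flag $1$ exactly when $l\mid t$. Put $G_l=\lceil2^{(\Delta+1)l^2}\rceil$ and
$$
U_l=V_l\,0^{(G_l-1)MN_l},\qquad U'_l=V_l\,1^{(G_l-1)MN_l}.
$$
We call $V_l$ the \emph{content} of these words and the rest their \emph{padding}. For a large $l_0$, let
$$
H_0=\{\rho_{U_l}:l\ge l_0\},\qquad H_1=\{\rho_u:u\text{ is a value of }U'_l\text{ for some }l\ge l_0\}.
$$

\smallskip{\em Separation.} Let $\rho=\rho_{U_l}$, and let $\nu\in H_1$ have index $l'$ and content $v$. We have
$$
\tau_k(\rho,\nu)\le\tau_1(\rho,\nu)\le1-\rho(0)+\nu(0)\le1/G_l+1/G_{l'} .
$$
For large $l_0$ this is at most $2^{-\epsilon k}$ for all $k\le6M$.

Let $k>6M$, and let $w\in A^k$ have positive probability under both processes. The process $\rho$ never produces $1^M$, and $\nu$ never produces $0^M$, so $w$ contains neither. Every padding has length at least $M$. Consequently, wherever $w$ occurs in either process, its middle part $w_{M+1..k-M}$ lies inside a single content.

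The middle part contains at least $k'=\lfloor k/M\rfloor-3$ complete cells. Their boundaries are marked by $0^q$, so they are the same in both processes. Under $\rho$, the middle part of the sample starts inside a content for a fraction $1/G_l$ of the shifts. By (\ref{e:support}),
$$
\tau_k(\rho,\nu)\le G_l^{-1}\max_s\P\big(\text{cells }s+1,\dots,s+k'\text{ of }V_l\text{ occur as consecutive cells of }v\big),
$$
where the maximum is $0$ if $k'>N_l$.

We claim that the maximum is at most $2^{\Delta l^2-\beta k'}$. If $l'=l$, this is Lemma~\ref{l:word}. If $l'\ne l$ and $k'\ge2l$, the flags of these cells contain the pattern $10^{l-1}1$. It does not occur among the flags of $v$, so the probability is $0$. If $k'<2l$, the claimed bound is at least $1$ once $l_0\ge2\beta$, because $\Delta\ge1$.

Since $k'\ge k/M-4$, it follows that
$$
\tau_k(\rho,\nu)\le2^{-l^2-\beta k'}\le2^{-l^2+4\beta-\epsilon k}\le2^{-\epsilon k}
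$$
for large $l_0$. Thus $H_0$ and $H_1$ are $\epsilon$-separated.

\smallskip{\em The minimax error.} Given a large $n$, take the least $l\ge l_0$ with $p_l\ge\log^{(m-1)}n$. Then $n\le N_l$, and Lemma~\ref{l:mix} gives
$$
R_n(H_0,H_1)\ge\frac{MN_l-n+1}{G_lMN_l}\ge\frac1{2G_l}.
$$
Since $\log p_l\sim(1-1/I)mb\,l^2$, the minimality of $l$ implies $p_l=(\log^{(m-1)}n)^{1+o(1)}$. Therefore
$$
R_n(H_0,H_1)\ge\big(\log^{(m-1)}n\big)^{-\gamma'+o(1)},\qquad\gamma'=\frac{\Delta+1}{(1-1/I)mb}.
$$
As $q\to\infty$, we have $\Delta/M\to(m+1)\epsilon-a$ and $b/M\to\epsilon$, so $\gamma'\to\gamma/(1-1/I)$. Choosing first $I$ and then $q$ large makes $\gamma'<\gamma+\delta$.\qed

\end{document}
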